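\documentclass{amsproc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\lb}{\ell_*}
\newcommand{\TC}{{\rm (TC)}}
\newcommand{\GC}{{\rm (GC)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pty}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Strong Regularity and Countable Assignment Problems]{Strong Regularity and Countable Assignment Problems: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2000]{Primary 90B80; Secondary 90C08}

\begin{abstract}
A real square matrix is strongly regular if some max-plus linear system
with this matrix has exactly one solution. By a theorem of Butkovi\v{c}
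and Hevery, this happens precisely when the matrix has a single optimal
assignment. Akian, Gaubert and Kolokoltsov extended the theorem to
countable matrices, by means of coverings by generalised
subdifferentials and of an infinite ``perestroika'' algorithm. We give
a short and self-contained proof of their three main theorems, in full
generality, which needs neither tool. The algorithm is replaced by one
convex combination of dual solutions. Every constraint which is still
saturated after averaging has a saturated predecessor and a saturated
successor, and this produces a second optimal assignment.
\end{abstract}

\maketitle

\section{Introduction}

An optimal assignment of a real $n\times n$ matrix $(b_{ij})$ is a
permutation $\sigma$ for which $\sum_i b_{i\sigma(i)}$ is largest. The
matrix is called \emph{strongly regular} if, for some $g\in\R^n$, the
system $\max_j(b_{ij}-f_j)=g_i$, $1\le i\le n$, determines exactly one
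vector $f\in\R^n$. Butkovi\v{c} and Hevery~\cite{BH} proved that the
strongly regular matrices are those with only one optimal assignment.

Akian, Gaubert and Kolokoltsov~\cite{AGK} carried this result over to
matrices indexed by a countable metric space, whose entries tend to
$-\infty$ away from the diagonal; a first version was announced
in~\cite{AGK0}. Their extension has three parts. Strong regularity is
equivalent to the existence of a strongly normal form. It implies that
the assignment problem has a strong solution. Conversely, and this is
the hardest part, a strong solution with a well behaved potential
implies strong regularity.

The only earlier proof of the whole extension known to us is that
of~\cite{AGK}. It imports two theorems of~\cite{AGK2} on coverings by
subdifferentials, and establishes five propositions on invariance under
similarity. For the converse, it runs two successive infinite
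iterations, which remove first the final points and then the initial
points of a saturation graph. An analysis of path lengths, in the
manner of K\"onig's lemma, shows that nothing is left in the limit.

In this paper, we derive all three parts from the pattern of zeros of
the \emph{slack matrix} $s_{xy}=g_x+f_y-b_{xy}$. Strong regularity
means that $s$ can be chosen nonnegative, with zeros exactly on the
graph of a bijection $F$. A telescoping sum shows that the loss caused
by replacing $F$ by $G$ is $\sum_x s_{xG(x)}$. For the converse, we do
not remove superfluous zeros step by step. We take at once a slack
matrix with the smallest possible set of zeros, which exists by
convexity, and test its minimality by changing one coordinate. No
covering theorem, invariance proposition, iteration or compactness
argument is needed, and the proofs quote nothing beyond elementary
facts on absolutely convergent series.

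Section~\ref{sec-prelim} contains the definitions and two lemmas on
slack matrices. The theorems are stated in Section~\ref{sec-main} and
proved in Sections~\ref{sec-zeros} and~\ref{sec-average}. A final
remark shows that, for functions with a limit at infinity, the same
proof closes the gap between necessary and sufficient conditions
pointed out in~\cite{AGK0}.

We end with the sources of the ideas. Averaging solutions of linear
inequalities in order to make them strict is a classical device,
familiar from strict complementarity~\cite{GT}. Sergeev, Schneider and
Butkovi\v{c}~\cite[Theorems~3.3 and~3.7]{SSB} applied it to the scaling
of finite matrices and to the finite assignment problem; see
also~\cite{Bu}. Countable averages are the standard way of building
strict subsolutions in weak KAM theory: see Fathi and
Siconolfi~\cite{FS}, Zavidovique~\cite[Lemma~1.9 and Theorem~1.13]{Za},
where the remaining equalities are also related to bi-infinite chains,
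Bernard and Zavidovique~\cite[Lemma~6.2]{BZ}, and, for infinite
networks, Wang~\cite[Proposition~5.22]{Wa}. Here we average within the
summable perturbations of a given dual solution, which preserves its
behaviour at infinity. The description of unique solvability by
minimal coverings, which lies behind Proposition~\ref{prop-regular},
goes back to Vorobyev~\cite{Vo}. From~\cite{AGK0,AGK} we keep the use
of potentials, the perturbation of single coordinates, the estimate of
sums over balls, and the passage from a circuit or a bi-infinite path
to a competing assignment.

\section{Setting and preliminary results}\label{sec-prelim}

Definitions~\ref{def-sol}--\ref{def-sim} and the notation are those
of~\cite{AGK}. Let $(X,d)$ be a countable metric space in which every
bounded set is finite. Write $\KK$ for the family of finite subsets of
$X$, directed by inclusion, and $B_n$ for the ball of radius $n$ about
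a fixed point $\bar x$. Throughout the paper,
$b:X\times X\to\R\cup\{-\infty\}$ is a kernel satisfying the tightness
condition
\[
\sup\{b_{xy}\mid d(x,y)\ge n\}\longrightarrow-\infty
\quad\text{as } n\to\infty. \tag{TC}
\]
In~\cite{AGK} every row and column is also assumed to contain a finite
entry; we shall not use this. The following growth condition is assumed
only where indicated:
\[
\sup_n\,(\#B_n-\#B_{n-1})<\infty. \tag{GC}
\]
The Moreau conjugacies of $b$ and of its transpose are
\[
(Bf)_x=\sup_y\,(b_{xy}-f_y),\qquad (B^Tg)_y=\sup_x\,(b_{xy}-g_x).
\]

For bijections $F,G$ of $X$, put $\rho(F,G)=\sup_x d(F(x),G(x))$. One
calls $F$ \emph{locally bounded} if $\rho(F,I)<\infty$, where $I$ is
the identity. By the triangle inequality these bijections form a group,
and if $F$ is one of them, then $\rho(F,G)<\infty$ exactly when $G$ is
one too.

The symbol $\lb$ stands for any of the following four linear spaces of
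real functions on $X$. The spaces $\ell_1$, $\ell_0$ and $\ell_\infty$
consist respectively of the absolutely summable functions, the
functions with a finite limit at infinity, and the bounded functions.
The space $\ell_{0,1}$ consists of the $f\in\ell_0$ such that
\[
\sup\{\|f\circ H-f\|_1\mid H\text{ a bijection},\ \rho(H,I)\le M\}<\infty
\quad\text{for all } M>0.
\]
If $X$ is finite, they all equal $\R^X$. Since
$\|f\circ H-f\|_1\le2\|f\|_1$, we have
$\ell_1\subset\ell_{0,1}\subset\ell_0\subset\ell_\infty$. We write
$\delta_y$ for the function equal to $1$ at $y$ and to $0$ elsewhere.

\begin{pty}\label{pty-inv}
If $f\in\lb$ and $H$ is locally bounded, then $f\circ H\in\lb$.
\end{pty}

\begin{proof}
For $f\in\ell_{0,1}$ we have $f\circ H-f\in\ell_1\subset\ell_{0,1}$.
The other three spaces are preserved by every bijection.
\end{proof}

\begin{definition}\label{def-sol}
For bijections $F,G$, with all $b_{xF(x)}$ finite, set
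\[
\Delta_K(F,G)=\sum_{x\in K}(b_{xF(x)}-b_{xG(x)}),\qquad K\in\KK.
\]
Then $F$ is a (global) \emph{strong solution} of the assignment problem
if $\liminf_{K\in\KK}\Delta_K(F,G)>0$ for every bijection $G\neq F$,
and a \emph{strong restricted solution} if
$\liminf_{n\to\infty}\Delta_{B_n}(F,G)>0$ for every such $G$. The word
\emph{local} is added when only the $G$ with $\rho(F,G)<\infty$ are
tested. A solution of any of these kinds is an \emph{$\lb$-solution} if
$(b_{xF(x)})_{x\in X}\in\lb$.
\end{definition}

\begin{definition}\label{def-reg}
The kernel $b$ is \emph{$\lb$-strongly regular} if there are
$f,g\in\lb$ such that $f$ is the only solution $h\in\lb$ of $Bh=g$, and
$g$ is the only solution $h\in\lb$ of $B^Th=f$.
\end{definition}

\begin{definition}\label{def-sim}
A kernel $c$ is \emph{strongly normal} if $c_{xx}=0$ and $c_{xy}<0$ for
all $x$ and all $y\ne x$. The kernel $b$ is \emph{$\lb$-similar} to $c$
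if
\begin{equation}\label{eq-sim}
c_{xy}=b_{H(x)L(y)}-\phi_x-\psi_y
\end{equation}
with $\phi,\psi\in\lb$ and $H,L$ locally bounded bijections. One speaks
of \emph{right} similarity if $H=I$, and of \emph{left} similarity if
$L=I$.
\end{definition}

We shall compare these three notions through a fourth, which is
complementary slackness in the sense of linear programming.

\begin{definition}
The \emph{slack} of a pair $(f,g)$ of bounded functions is the matrix
\[
s_{xy}=g_x+f_y-b_{xy}\in\R\cup\{+\infty\}.
\]
An \emph{$\lb$-certificate} is a triple $(F,f,g)$, with $F$ a bijection
and $f,g\in\lb$, such that $s\ge0$ and $s_{xF(x)}=0$ for all $x$. It is
\emph{strict} if $s$ has no other zero.
\end{definition}

Tightness is used only through the next lemma.

\begin{lemma}\label{lem-slack}
Let $s$ be the slack of a pair $(f,g)$ of bounded functions.

{\rm (i)} A bijection $G$ with $s_{xG(x)}=0$ for all $x$ is locally
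bounded.

{\rm (ii)} In each row and in each column of $s$, the positive entries
are bounded away from $0$.

{\rm (iii)} We have $Bf=g$ (resp.\ $B^Tg=f$) if and only if $s\ge0$ and
every row (resp.\ column) of $s$ contains a zero.
\end{lemma}

\begin{proof}
By \TC, there is $M$ such that $s_{xy}>1$ whenever $d(x,y)>M$. This
gives (i), and also (ii) because balls are finite. Point (iii) follows
from (ii), since $\inf_y s_{xy}=g_x-(Bf)_x$ and
$\inf_x s_{xy}=f_y-(B^Tg)_y$.
\end{proof}

In particular, the bijection in a certificate is always locally
bounded. The slack measures its advantage over a competitor.

\begin{lemma}\label{lem-loss}
Let $(F,f,g)$ be an $\lb$-certificate and let $G$ be a bijection. Then
\[
\Delta_K(F,G)\longrightarrow\sum_{x\in X}s_{xG(x)}\in[0,+\infty]
\]
in each of the following cases:

{\rm (a)} $\lb=\ell_1$, and the limit is along $K\in\KK$;

{\rm (b)} $\lb=\ell_{0,1}$, $G$ is locally bounded, and the limit is
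along $K\in\KK$;

{\rm (c)} $\lb=\ell_0$, $G$ is locally bounded, \GC\ holds, and the
limit is along $K=B_n$.
\end{lemma}

\begin{proof}
We have $b_{xF(x)}-b_{xG(x)}=s_{xG(x)}+f_{F(x)}-f_{G(x)}$, so we must
show that $r_K=\sum_{x\in K}(f_{F(x)}-f_{G(x)})$ tends to $0$. This is
clear if $X$ is finite.

In cases (a) and (b), put $H=G\circ F^{-1}$. Then $f-f\circ H\in\ell_1$,
so $r_K$ tends to $\sum_y(f_y-f_{H(y)})$, and this sum may be computed
orbit by orbit. A finite orbit of $H$ contributes $0$. An infinite
orbit through $y$ contributes $\lim_n(f_{H^{-n}(y)}-f_{H^n(y)})$, which
is $0$ because $f$ has a limit at infinity.

In case (c), subtract a constant from $f$ so that its limit is $0$;
this does not change $r_K$. Take an integer
$R\ge\max(\rho(F,I),\rho(G,I))$. For $n\ge R$, both $F(B_n)$ and
$G(B_n)$ contain $B_{n-R}$ and lie in $B_{n+R}$. Hence
$|r_{B_n}|\le\sum_{y\in B_{n+R}\setminus B_{n-R}}|f_y|$. By \GC\ this
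sum has a bounded number of terms, so it tends to $0$.
\end{proof}

\section{Main results}\label{sec-main}

The three statements below are Theorems~3.1, 3.4 and~3.5
of~\cite{AGK}. Recall that $b$ satisfies \TC.

\begin{theorem}\label{th1}
For each of the four spaces $\lb$, the following are equivalent: $b$ is
$\lb$-strongly regular; $b$ is $\lb$-similar to a strongly normal
kernel; $b$ is right $\lb$-similar to such a kernel; $b$ is left
$\lb$-similar to such a kernel.
\end{theorem}

Given a bijection $F$ with all $b_{xF(x)}$ finite, set
\[
\tilde b_{xy}=b_{xF(y)}-b_{yF(y)},\qquad
\tilde b^+_{xy}=\sup\,(\tilde b_{x_0x_1}+\dots+\tilde b_{x_{n-1}x_n}),
\]
the supremum being over all $n\ge1$ and all sequences with $x_0=x$ and
$x_n=y$. The \emph{potential} and the \emph{inverse potential} of $F$
are
\[
\bar\phi_x=\sup_y\tilde b^+_{xy},\qquad \bar\psi_y=\sup_x\tilde b^+_{xy}.
\]
Both are nonnegative, as $\tilde b^+_{xx}\ge\tilde b_{xx}=0$.

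\begin{theorem}\label{th2}
{\rm (i)} If $b$ is $\ell_{0,1}$-strongly regular, its assignment
problem has a unique locally bounded strong local
$\ell_{0,1}$-solution $F$. The potentials $\bar\phi,\bar\psi$ of $F$
are bounded, and
\begin{equation}\label{eq-limsup}
\limsup_{x,y\to\infty}\tilde b^+_{xy}\le0.
\end{equation}

{\rm (ii)} If $b$ is $\ell_1$-strongly regular, the same $F$ is a
global strong $\ell_1$-solution.

{\rm (iii)} If \GC\ holds and $b$ is $\ell_0$-strongly regular, there
is a unique locally bounded strong local restricted $\ell_0$-solution.
Its potentials are bounded and~\eqref{eq-limsup} holds.
\end{theorem}

\begin{theorem}\label{th3}
Let $F$ be a locally bounded bijection. Suppose either that $\lb$ is
$\ell_1$ or $\ell_{0,1}$ and $F$ is a strong (possibly only local)
$\lb$-solution, or that $\lb=\ell_0$, \GC\ holds and $F$ is a strong
local restricted $\ell_0$-solution. If $\bar\phi\in\lb$ or
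$\bar\psi\in\lb$, then $b$ is $\lb$-strongly regular.
\end{theorem}

\section{Zeros of the slack. Proofs of Theorems~\ref{th1} and~\ref{th2}}
\label{sec-zeros}

The following is essentially Proposition~4.7 and Remark~4.8
of~\cite{AGK}. We prove it directly.

\begin{proposition}\label{prop-regular}
The kernel $b$ is $\lb$-strongly regular if and only if it has a strict
$\lb$-certificate.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem-slack}(iii) throughout. Let $f,g$ be as in
Definition~\ref{def-reg}. Their slack $s$ is nonnegative and has a zero
in every row and column. Replacing $f$ by $f+\delta_y$ erases the zeros
of column $y$ and no others. As $B(f+\delta_y)\ne g$, some row $E(y)$
has its only zero in column $y$. Symmetrically, for every $x$, some
column $F(x)$ has its only zero in row $x$. Row $E(F(x))$ has a zero in
column $F(x)$, so $E(F(x))=x$; likewise $F(E(y))=y$. Thus $F$ is a
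bijection, the only zero of row $x$ is in column $F(x)$, and $(F,f,g)$
is a strict certificate.

Conversely, a strict certificate satisfies $Bf=g$ and $B^Tg=f$. If
$h\in\lb$ and $Bh=g$, then the matrix $(s_{xy}+h_y-f_y)$ is nonnegative
and has a zero in every row. Its entries at the positions $(x,F(x))$
show that $h\ge f$. By strictness, the zero of row $x$ can then only be
in column $F(x)$. So $h_{F(x)}=f_{F(x)}$ for all $x$, that is, $h=f$.
The equation $B^Th=f$ is handled by exchanging rows and columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $H,L$ be locally bounded. By Property~\ref{pty-inv}, the pairs
$\phi,\psi\in\lb$ are exactly the pairs $g\circ H$, $f\circ L$ with
$f,g\in\lb$, and~\eqref{eq-sim} then reads $c_{xy}=-s_{H(x)L(y)}$. So
$c$ is strongly normal if and only if $(L\circ H^{-1},f,g)$ is a strict
$\lb$-certificate. Every strict certificate $(F,f,g)$ has this form,
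both with $(H,L)=(I,F)$ and with $(H,L)=(F^{-1},I)$. Now apply
Proposition~\ref{prop-regular}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
In each case, Proposition~\ref{prop-regular} gives a strict
$\lb$-certificate $(F,f,g)$. Then $F$ is locally bounded,
$(b_{xF(x)})_x=g+f\circ F\in\lb$, and $\sum_x s_{xG(x)}>0$ for every
bijection $G\ne F$. Cases (b), (a) and (c) of Lemma~\ref{lem-loss} show
that $F$ is a solution of the kind claimed in (i), (ii) and (iii),
respectively. Uniqueness follows from $\Delta_K(G,F)=-\Delta_K(F,G)$;
in particular the solutions in (i) and (ii) coincide.

Finally, $\tilde b_{xy}=g_x-g_y-s_{xF(y)}\le g_x-g_y$. Summing along
paths gives $\tilde b^+_{xy}\le g_x-g_y$. Since $g\in\ell_0$, this
yields~\eqref{eq-limsup} and $0\le\bar\phi,\bar\psi\le2\|g\|_\infty$.
\end{proof}

\section{Averaging certificates: proof of Theorem~\ref{th3}}
\label{sec-average}

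The next proposition takes the place of the perestroika algorithm.

\begin{proposition}\label{prop-strict}
Let $(F,f,g)$ be an $\lb$-certificate with slack $s$. If $F$ is the
only bijection $G$ such that $s_{xG(x)}=0$ for all $x$, then $b$ has a
strict $\lb$-certificate.
\end{proposition}

\begin{proof}
For $p\in\ell_1$, the functions $f-p\circ F^{-1}$ and $g+p$ lie in
$\lb$, and their slack at $(x,F(y))$ is
\[
t_{xy}(p)=s_{xF(y)}+p_x-p_y.
\]
Note that $t_{xx}(p)=0$. Let $P=\{p\in\ell_1\mid t(p)\ge0\}$, a set
which contains $0$. We seek $q\in P$ with $t_{xy}(q)>0$ for all
$x\ne y$. Call a pair $(x,y)$ of distinct points an \emph{edge} if
$t_{xy}(p)=0$ for \emph{every} $p\in P$.

For each pair $e$ of distinct points which is not an edge, choose
$p^e\in P$ with $t_e(p^e)>0$. There are countably many such pairs, so
we can choose $\lambda_e>0$ with $\sum_e\lambda_e(1+\|p^e\|_1)<1$. Then
$q=\sum_e\lambda_ep^e$ belongs to $\ell_1$, and, entry by entry,
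\[
t(q)=\Bigl(1-\sum_e\lambda_e\Bigr)\,t(0)+\sum_e\lambda_e\,t(p^e).
\]
All terms are nonnegative. Hence $q\in P$, and the off-diagonal zeros
of $t(q)$ are exactly the edges. It remains to show that there is no
edge.

Suppose that $(x,y)$ is an edge. If no edge left $y$, the off-diagonal
entries in row $y$ of $t(q)$ would be positive, hence at least some
$\varepsilon>0$ by Lemma~\ref{lem-slack}(ii). These are the only
entries which decrease when $q_y$ is lowered. So
$q-\varepsilon\delta_y\in P$, while
$t_{xy}(q-\varepsilon\delta_y)=\varepsilon$, contrary to the definition
of an edge. Thus some edge leaves $y$. Using column $x$ and
$q+\varepsilon\delta_x$, we see in the same way that some edge enters
$x$.

An edge therefore extends to a sequence $(x_k)_{k\in\Z}$ in which every
$(x_k,x_{k+1})$ is an edge. If the $x_k$ are distinct, let $\sigma$
send each $x_k$ to $x_{k+1}$. Otherwise choose $i<j$ with $x_i=x_j$ and
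$j-i$ minimal, and let $\sigma$ send $x_k$ to $x_{k+1}$ for $i\le k<j$.
In both cases let $\sigma$ fix all other points. Then $\sigma\ne I$ is
a bijection and $s_{xF(\sigma(x))}=t_{x\sigma(x)}(0)=0$ for all $x$. So
$G=F\circ\sigma$ contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Adding a step at the beginning or at the end of a path gives
$\bar\phi_x\ge\tilde b_{xy}+\bar\phi_y$ and
$\bar\psi_y\ge\bar\psi_x+\tilde b_{xy}$, whenever the potential
concerned is finite. Hence one of the functions $g=\bar\phi$,
$g=-\bar\psi$ satisfies
\begin{equation}\label{eq-sub}
g\in\lb,\qquad \tilde b_{xy}\le g_x-g_y\quad\text{for all }x,y\in X.
\end{equation}
Define $f$ by $f_{F(y)}=b_{yF(y)}-g_y$. As $F$ is a locally bounded
$\lb$-solution, $f\in\lb$ by Property~\ref{pty-inv}. The slack of
$(f,g)$ is given by $s_{xF(y)}=g_x-g_y-\tilde b_{xy}$, so $(F,f,g)$ is
an $\lb$-certificate.

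Let $G$ be a bijection with $s_{xG(x)}=0$ for all $x$. By
Lemma~\ref{lem-slack}(i) it is locally bounded, so
$\rho(F,G)<\infty$. By Lemma~\ref{lem-loss}, $\Delta_K(F,G)$ tends to
$0$, along $\KK$ if $\lb$ is $\ell_1$ or $\ell_{0,1}$, and along the
balls if $\lb=\ell_0$. Since $F$ is a strong local solution in the
corresponding sense, $G=F$. Proposition~\ref{prop-strict} now provides
a strict $\lb$-certificate, and $b$ is $\lb$-strongly regular by
Proposition~\ref{prop-regular}.
\end{proof}

\begin{remark}
The hypothesis on the potentials served only to obtain~\eqref{eq-sub}.
It follows that Theorem~\ref{th2}(iii) has an exact converse. Indeed,
assume \GC, and let $F$ be a locally bounded strong local restricted
$\ell_0$-solution which has bounded potentials and
satisfies~\eqref{eq-limsup}. Write $|x|=d(x,\bar x)$ and set
\[
w_x=\sup\{\tilde b^+_{yz}\mid |y|\ge|x|,\ |z|\ge|x|\},\qquad
g_x=\sup_z\,(\tilde b^+_{xz}-w_z).
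\]
The function $w$ is nonnegative and bounded, and it tends to $0$
by~\eqref{eq-limsup}. From $\tilde b^+_{xx}\ge0$ and
$\tilde b^+_{xz}\le\max(w_x,w_z)\le w_x+w_z$ we get $|g|\le w$, so
$g\in\ell_0$. As $\tilde b^+_{xz}\ge\tilde b_{xy}+\tilde b^+_{yz}$, the
function $g$ satisfies~\eqref{eq-sub}. The proof above then shows that
$b$ is $\ell_0$-strongly regular.
\end{remark}

\end{document}
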